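# A Shorter Certificate for Copositivity with a Randomised Check

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dickinson showed that every copositive matrix of order $n$ has a certificate consisting of at most $2^n-1$ vectors, and that his certificate can require this many. We show that both the size and the cost of checking can be reduced exponentially if the checker may toss coins. Every real copositive matrix has a certificate of $O(n^2 2^{5n/6})$ real numbers, which can be checked with $O(n^3 2^{5n/6})$ operations of exact real arithmetic, including square roots. This certificate is always accepted. If the matrix is not copositive, every purported certificate is rejected with probability at least $1/2$. The bounds do not depend on the entries of the matrix, and an upper bound on the number of minimal zeros can be certified at the same cost. For integer matrices of bit length $\ell$, we deduce from a theorem of Williams a certificate, again with a randomised check, whose length and checking time in the bit model are $2^{n/2+O(\log^2\ell)}$.

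**Keywords:** Copositive matrix; Certificate; Randomised verification; Minimal zeros

**Mathematics Subject Classification (2020):** 15B48; 68Q25; 68W20; 90C20

## 1 Introduction

The copositive cone $\mathcal{COP}^n$ consists of the real symmetric matrices of order $n$ whose quadratic form is nonnegative on the nonnegative orthant. Membership of this cone is co-NP-complete [13], even for matrices with only two negative eigenvalues [6]. Certificates of polynomial size are therefore not expected, and it is natural to ask how small a certificate can be in the worst case.

Sums of squares [14], simplicial partitions [5] and disjunctive sums of squares [1] give certificates for matrices in the interior of the cone, with size bounds that deteriorate near the boundary. The tests of Hadeler [10] and Kaplan [12] apply to all matrices, but examine every principal submatrix. Dickinson [7, Theorem 4.6] turned Hadeler's test into a certificate for all real copositive matrices. It is a set of vectors, one of which must satisfy certain linear inequalities for each of the $2^n-1$ principal submatrices. There are matrices for which $2^n-1$ vectors are needed [7, Corollary 6.4]. We will see in Example 4.6 that the refinement in [7, Theorem 6.5] can still need $2^{n-2}-1$.

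Our main result, Theorem 4.4, compresses Dickinson's certificate for every real copositive matrix to $O(1.782^n)$ numbers, which can be checked in $O(1.782^n)$ operations. The checker recomputes the vectors for an exponentially small random fraction of the principal submatrices, and still detects a single noncopositive one. The price is that the check is randomised, with an error probability which can be made as small as desired, and that it takes exact square roots. We know of no earlier certificate for all real copositive matrices whose size and checking cost are $O(c^n)$ with $c<2$.

Certificates with a randomised check are known as Merlin–Arthur proofs, and the closest earlier work concerns Boolean problems in $n$ variables. Williams [16] gave such proofs of length about $2^{n/2}$ for the unsatisfiability of formulas, and the recent preprint [17] achieves about $2^{3n/4}$ for circuits of any depth. Applying these results requires a matrix given by finitely many digits, and the resulting bounds grow with the number of digits. Section 6 records what follows from [16] for integer matrices. The main result uses neither of them.

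Several ideas in our proof are borrowed. Testing matrix products with random vectors is due to Freivalds [9]. Verifying quadratic equations through a table of pairwise products, and comparing the rows of an encoded table with its columns, come from probabilistically checkable proofs [2, 15]; see [3] for such proofs over the reals. The combination of a few dense linear forms with a sparse random sample appears in [8].

## 2 Notation

We write $[1{:}n]=\{1,\dots,n\}$, and $\mathcal S^n$ for the real symmetric matrices of order $n$. For $\mathcal I\subseteq[1{:}n]$, the corresponding principal submatrix and subvector are $X_{\mathcal I}$ and $u_{\mathcal I}$, and $\chi_{\mathcal I}\in\{0,1\}^n$ is the indicator vector. The all-ones vector is $\mathbf 1$, and $\operatorname{supp}(u)=\{i:u_i\ne0\}$.

Except in Section 6, an *operation* is an addition, subtraction, multiplication, division, comparison or square root of real numbers, or the toss of a fair coin. No rounding operation is available. A certificate is a list of real numbers, fixed before any coin is tossed.

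We will use the parameters

$$A=2^{\lceil n/3\rceil},\qquad B=2^n/A,\qquad \rho=\lceil 2^{n/6}\rceil,\qquad m=\lceil A/\rho\rceil,\qquad m'=\lceil B/\rho\rceil,\qquad N=2^{5n/6}.$$

They are chosen so that

$$\rho B,\quad mB,\quad m'A,\quad \rho A^2\quad\text{are all } O(N). \tag{1}$$

We identify each $\mathcal I\subseteq[1{:}n]$ with a cell $(a,b)$ of an $A\times B$ table. The row $a$ encodes $\mathcal I\cap[1{:}\lceil n/3\rceil]$ in binary, and the column $b$ encodes the rest of $\mathcal I$.

Let $S\in\mathbb R^{\rho\times A}$ and $T\in\mathbb R^{\rho\times B}$ be the Vandermonde matrices with entries $S_{ja}=a^{j-1}$ and $T_{jb}=b^{j-1}$. In each of them, any set of at most $\rho$ columns is linearly independent. Let $D_j$ be the diagonal matrix whose diagonal is the $j$th row of $T$.

For a list $K$ of indices, $J_K$ is the $0/1$ matrix such that $J_Ky$ lists the entries of $y$ indexed by $K$. For a list $K$ in $[1{:}A]$ we put

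$$S_K=\begin{pmatrix}S\\ J_K\end{pmatrix}.$$

## 3 Certifying One Principal Submatrix

Fix $X\in\mathcal S^n$. We say that $u\in\mathbb R^n$ *covers* $\mathcal I$ if $u$ has a positive entry, $\operatorname{supp}(u)\subseteq\mathcal I$, and $(Xu)_i\ge0$ for all $i\in\mathcal I$. In this language Dickinson's theorem reads as follows.

**Theorem 3.1** ([7, Theorem 4.6]). *A matrix $X\in\mathcal S^n$ is copositive if and only if every nonempty $\mathcal I\subseteq[1{:}n]$ is covered by some vector.*

We first express covering by equations. Let $w=(h,s,u,v,r,p)$, where $h\in\mathbb R$ and the other five blocks lie in $\mathbb R^n$. Consider the homogeneous quadratic equations

$$(h-s_i)u_i=0,\qquad s_i(Xu)_i=v_i^2,\qquad hr_i=p_i^2\quad(i\in[1{:}n]),\qquad r^{\mathsf T}u=h\,\mathbf 1^{\mathsf T}s. \tag{2}$$

A *solution at $\mathcal I$* is a solution with $(h,s)=(1,\chi_{\mathcal I})$. Algorithm 1 tries to find one, using the linear systems of [7, Algorithm 2]. It is deterministic and takes $O(n^3)$ operations.

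**Algorithm 1** Computing the vector $w(\mathcal I)$.

1. Set $(h,s)=(1,\chi_{\mathcal I})$ and set all other entries to zero. If $\mathcal I=\emptyset$, stop.
2. Apply Gaussian elimination to $X_{\mathcal I}$, with a fixed pivoting rule.
3. If $X_{\mathcal I}$ is nonsingular, set $u_{\mathcal I}=X_{\mathcal I}^{-1}\mathbf 1$ and $v=s$. Otherwise let $u_{\mathcal I}$ be the null vector of $X_{\mathcal I}$ whose first free variable is $1$ and whose other free variables are $0$.
4. If $u$ has a positive entry, let $u_i$ be the first one, and set $r_i=|\mathcal I|/u_i$ and $p_i=\sqrt{r_i}$.

**Lemma 3.2.** *If $\mathcal I\neq\emptyset$, then the block $u$ of any solution of (2) at $\mathcal I$ covers $\mathcal I$. Moreover, the following are equivalent:*

1. *$X\in\mathcal{COP}^n$;*
2. *$w(\mathcal I)$ is a solution at $\mathcal I$ for every $\mathcal I\subseteq[1{:}n]$;*
3. *there is a solution at every $\mathcal I\subseteq[1{:}n]$.*

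*Proof.* For a solution at $\mathcal I\ne\emptyset$, the equations give in turn $\operatorname{supp}(u)\subseteq\mathcal I$, $(Xu)_{\mathcal I}\ge0$, $r\ge0$ and $r^{\mathsf T}u>0$. Thus $u$ covers $\mathcal I$, and 3⇒1 follows from Theorem 3.1. The implication 2⇒3 is immediate.

For 1⇒2, note that $w(\mathcal I)$ satisfies (2) whenever $\mathcal I=\emptyset$ or $u$ has a positive entry. In the remaining case $X_{\mathcal I}$ is nonsingular, $u\le0$ and $u\neq0$. Then $(-u)^{\mathsf T}X(-u)=\mathbf 1^{\mathsf T}u<0$, so $X$ is not copositive. □

## 4 Certifying Copositivity

The construction in this section needs only the following data, which will let us reuse it in Section 5:

- a family $\mathcal Q$ of $O(n)$ quadratic forms $q(w)=\sum_{k,l}q_{kl}w_kw_l$ in $d=O(n)$ variables;
- a deterministic rule which computes from $\mathcal I$, in $O(n^3)$ operations, a vector $w(\mathcal I)\in\mathbb R^d$ beginning with $(1,\chi_{\mathcal I})$.

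As before, a solution at $\mathcal I$ is a common zero of the forms which begins with $(1,\chi_{\mathcal I})$.

Let $W_k\in\mathbb R^{A\times B}$ be the table whose $(a,b)$ entry is the $k$th entry of $w(a,b)$. These tables are too large to be included. A *certificate* consists instead of matrices

$$P_k\in\mathbb R^{\rho\times B},\qquad Q_k\in\mathbb R^{A\times\rho},\qquad G_{klj}\in\mathbb R^{A\times A}\qquad(k,l\in[1{:}d],\ j\in[1{:}\rho]).$$

By (1) it has $O(n^2N)$ entries. Their intended values are

$$P_k=SW_k,\qquad Q_k=W_kT^{\mathsf T},\qquad G_{klj}=W_kD_jW_l^{\mathsf T}. \tag{3}$$

The checker cannot assume that (3) holds. The next two lemmas allow us to deal with certificates for which it fails.

**Lemma 4.1.** *Let $\Delta\in\mathbb R^{A\times A}$ be nonzero. Let $K,K'$ each list $m$ elements of $[1{:}A]$, all drawn independently and uniformly. Then $S_K\Delta S_{K'}^{\mathsf T}\ne0$ with probability greater than $1/3$.*

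*Proof.* For nonzero $y\in\mathbb R^A$, either $Sy\ne0$ or $y$ has more than $\rho$ nonzero entries. In the second case $K$ misses all of them with probability at most $(1-\rho/A)^m\le e^{-1}$. So in both cases $S_Ky\ne0$ with probability at least $1-e^{-1}$.

Apply this to a nonzero column of $\Delta$. Then, conditionally on any $K$ with $S_K\Delta\neq0$, apply it to $K'$ and a nonzero row of $S_K\Delta$. The resulting probability is at least $(1-e^{-1})^2>1/3$. □

**Lemma 4.2.** *Let $W\in\mathbb R^{A\times B}$, $P\in\mathbb R^{\rho\times B}$ and $Q\in\mathbb R^{A\times\rho}$ satisfy $SQ=PT^{\mathsf T}$. Suppose that $Q-WT^{\mathsf T}$ vanishes outside a set $\mathcal R$ of rows, and that $P-SW$ vanishes outside a set $\mathcal C$ of at most $\rho$ columns. Then there is a matrix $W'$ which agrees with $W$ outside $\mathcal R\times\mathcal C$ and satisfies $SW'=P$.*

*Proof.* The columns of $T$ indexed by $\mathcal C$ are linearly independent. Hence there is $Y\in\mathbb R^{\rho\times B}$, vanishing outside the columns $\mathcal C$, such that the $\mathcal C\times\mathcal C$ block of $T^{\mathsf T}Y$ is the identity. Put

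$$W'=W+(Q-WT^{\mathsf T})Y.$$

The added term vanishes outside $\mathcal R\times\mathcal C$, and

$$S(W'-W)=(P-SW)T^{\mathsf T}Y=P-SW.\qquad\square$$

To *test* a matrix identity $U=V$ will mean to draw independent uniform $0/1$ vectors $\alpha,\beta$ and compare $\alpha^{\mathsf T}U\beta$ with $\alpha^{\mathsf T}V\beta$. A nonzero linear form vanishes on at most half of the $0/1$ vectors. Using this twice, we see that a false identity fails the test with probability at least $1/4$.

**Algorithm 2** Checking a certificate.

1. Reject unless $P_k=SW_k$ for all $k\le n+1$, and
$$\sum_{k,l}q_{kl}\,(G_{klj})_{aa}=0\qquad\text{for all } q\in\mathcal Q,\ a\in[1{:}A],\ j\in[1{:}\rho]. \tag{4}$$
2. Draw two lists $K,K'$ of $m$ rows each and a list $M$ of $m'$ columns, all entries being independent and uniform.
3. Compute $w(a,b)$ for every cell in these rows and columns. Reject if one of these vectors is not a solution.
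4. Form the matrices
$$F_k=\begin{pmatrix}P_k\\ J_KW_k\end{pmatrix},\qquad F'_k=\begin{pmatrix}P_k\\ J_{K'}W_k\end{pmatrix}.$$
5. Test the following identities for all $k,l,j$, using a single pair $\alpha,\beta$ for all instances of (8):
$$SQ_k=P_kT^{\mathsf T}, \tag{5}$$
$$J_KQ_k=(J_KW_k)T^{\mathsf T},\qquad J_{K'}Q_k=(J_{K'}W_k)T^{\mathsf T}, \tag{6}$$
$$P_kJ_M^{\mathsf T}=S(W_kJ_M^{\mathsf T}), \tag{7}$$
$$S_KG_{klj}S_{K'}^{\mathsf T}=F_kD_j(F'_l)^{\mathsf T}. \tag{8}$$
6. Accept if every test is passed, and reject otherwise.

**Lemma 4.3.** *Algorithm 2 has the following properties.*

1. *It uses $O(n^3N)$ operations.*
2. *If $w(\mathcal I)$ is a solution at every $\mathcal I$, then the certificate (3) is always accepted.*
3. *If a certificate is accepted with probability greater than $11/12$, then there are solutions $w'(\mathcal I)$ at all $\mathcal I$ whose tables $W'_k$ satisfy $SW'_k=P_k$ for all $k$.*

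*Proof. Statement 1.* For $k\le n+1$ the table $W_k$ is a known $0/1$ matrix whose entries depend only on the row or only on the column. Thus $SW_k$ can be computed in $O(\rho(A+B))$ operations. Checking (4) costs $O(n^3\rho A)$. Step 3 visits at most $2mB+m'A=O(N)$ cells, at a cost of $O(n^3)$ each.

In step 5 we only multiply matrices by vectors. The sampled parts of the tables are available from step 3, and selecting rows or columns needs no arithmetic. All the remaining factors in (5)–(7) have $O(N)$ entries, so these tests cost $O(dN)$.

For (8), first compute $S_K^{\mathsf T}\alpha$, $S_{K'}^{\mathsf T}\beta$ and all the vectors $F_k^{\mathsf T}\alpha$ and $(F'_l)^{\mathsf T}\beta$, at a total cost of $O(dN)$. Each of the $d^2\rho$ instances then costs $O(A^2)$ on the left and $O(B)$ on the right. By (1) this amounts to $O(d^2N)$.

*Statement 2.* Under (3) we have $F_k=S_KW_k$ and $F'_l=S_{K'}W_l$, so (5)–(8) hold. The left side of (4) equals $\sum_bT_{jb}\,q(w(a,b))$, which is zero. The other checks hold by assumption.

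*Statement 3.* Let the *exact check* be Algorithm 2 with the identities in step 5 verified entry by entry. For any $K,K',M$ on which the exact check rejects, Algorithm 2 rejects with conditional probability at least $1/4$. The exact check therefore rejects with probability less than $1/3$. In particular, step 1 is passed and (5) holds, since neither depends on the sample.

Let $\mathcal R$ be the set of rows in which some $Q_k-W_kT^{\mathsf T}$ is nonzero. Let $\mathcal C$ be the set of columns $b$ such that some $P_k-SW_k$ is nonzero in column $b$, or some $w(a,b)$ is not a solution.

If $M$ meets $\mathcal C$, the exact check rejects, by step 3 or by (7). If $|\mathcal C|>\rho$, this happens with probability at least $1-(1-\rho/B)^{m'}\ge1-e^{-1}$. Hence $|\mathcal C|\le\rho$.

By Lemma 4.2 there are tables $W'_k$ which agree with $W_k$ outside $\mathcal R\times\mathcal C$ and satisfy $SW'_k=P_k$. For $k\le n+1$, step 1 allows us to take $W'_k=W_k$. The vectors $w'(\mathcal I)$ read off from these tables thus begin with $(1,\chi_{\mathcal I})$. The tables $W'_k$ do not depend on the coin tosses.

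We claim that

$$G_{klj}=W'_kD_j(W'_l)^{\mathsf T}\qquad\text{for all }k,l,j. \tag{9}$$

Suppose that the difference $\Delta$ of the two sides is nonzero for some $k,l,j$. By Lemma 4.1, with probability greater than $1/3$ we have $S_K\Delta S_{K'}^{\mathsf T}\ne0$. In this event there are two cases.

- If $K$ or $K'$ meets $\mathcal R$, then an instance of (6) is false.
- Otherwise $F_k=S_KW'_k$ and $F'_l=S_{K'}W'_l$. The two sides of (8) then differ by $S_K\Delta S_{K'}^{\mathsf T}$, so (8) is false.

The exact check thus rejects with probability greater than $1/3$. This contradiction proves (9).

Finally, fix $q\in\mathcal Q$ and a row $a$, and define $y\in\mathbb R^B$ by $y_b=q(w'(a,b))$. Equations (4) and (9) give $Ty=0$. For $b\notin\mathcal C$ the vector $w'(a,b)=w(a,b)$ is a solution, so $y_b=0$. As $|\mathcal C|\le\rho$, the columns of $T$ indexed by $\mathcal C$ are independent, and so $y=0$. Every $w'(a,b)$ is therefore a solution. □

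We can now prove the main result. Here Algorithm 2 is run with the equations (2) and with Algorithm 1 as its rule.

**Theorem 4.4.** *Let $X\in\mathcal S^n$.*

1. *If $X\in\mathcal{COP}^n$, then there is a certificate of $O(n^22^{5n/6})$ real numbers which Algorithm 2 always accepts.*
2. *If $X\notin\mathcal{COP}^n$, then for every certificate and every positive integer $t$, the probability that $8t$ independent runs of Algorithm 2 all accept is at most $2^{-t}$.*

*Each run uses $O(n^32^{5n/6})$ operations in the sense of Section 2. The implied constants are absolute.*

*Proof.* If $X$ is copositive, then every $w(\mathcal I)$ is a solution by Lemma 3.2, and Lemma 4.3(2) applies. If $X$ is not copositive, then by Lemma 3.2 there is a set $\mathcal I$ at which no solution exists. By Lemma 4.3(3), each run then accepts with probability at most $11/12$, and $(11/12)^8<1/2$. The cost is given by Lemma 4.3(1). □

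**Remark 4.5.** The theorem includes matrices on the boundary of the cone and matrices with irrational entries. The saving is in storing and checking the certificate. Constructing it directly from (3) takes $O(n^22^{3n/2})$ operations.

The refined certificate of [7, Theorem 6.5] treats principal submatrices with nonpositive off-diagonal entries separately, and requires a covering vector for each of the others. The lower bound given for it in [7, Example 6.7] is $3^{n/3}$. The following example shows that its worst case is in fact of order $2^n$, so Theorem 4.4 is an exponential improvement on its size too.

**Example 4.6.** Let $n\ge3$ and $\kappa=8n^2$. Let $H\in\mathcal S^n$ have zero diagonal, $H_{12}=H_{21}=-1/(2\kappa)$, and all other entries equal to $1$. The matrix $X=\mathrm{Id}-H/\kappa$ is diagonally dominant with positive diagonal, and hence copositive.

Consider any of the $2^{n-2}-1$ sets $\mathcal I\supsetneq\{1,2\}$. The submatrix $X_{\mathcal I}$ has a positive off-diagonal entry. We have $X_{\mathcal I}^{-1}=\sum_{k\ge0}\kappa^{-k}H_{\mathcal I}^k$, and for $k\geq1$ the entries of $H_{\mathcal I}^k$ have absolute value at most $n^{k-1}$. Therefore

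$$(X_{\mathcal I}^{-1})_{12}\ \ge\ -\frac1{2\kappa^2}+\frac{|\mathcal I|-2}{\kappa^2}-\frac{2n^2}{\kappa^3}\ \ge\ \frac1{4\kappa^2}.$$

All entries outside positions $(1,2)$ and $(2,1)$ are at least $1/\kappa-2n/\kappa^2>0$.

If $u$ covers $\mathcal I$, then $u_{\mathcal I}=X_{\mathcal I}^{-1}y$ for some nonzero $y\ge0$, and so $\operatorname{supp}(u)=\mathcal I$. Each of these sets thus needs its own vector.

## 5 Minimal Zeros

A *zero* of $X\in\mathcal{COP}^n$ is a nonzero vector $z\ge0$ with $z^{\mathsf T}Xz=0$. It is *minimal* if no zero has support strictly contained in $\operatorname{supp}(z)$. We count minimal zeros up to positive scaling.

Dickinson's certificate contains all the minimal zeros [7, Lemma 5.2]. Ours does not list them, but it can certify a bound on their number, and hence that a given list is complete. We need the following known fact (see [11, Lemma 3.7]).

**Lemma 5.1.** *For $X\in\mathcal{COP}^n$, a nonzero vector $z\ge0$ with support $\mathcal I$ is a minimal zero if and only if $z_{\mathcal I}$ spans the kernel of $X_{\mathcal I}$.*

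*Proof.* By the first-order optimality conditions, every zero $z$ satisfies $Xz\ge0$, with equality on its support. If the kernel of $X_{\mathcal I}$ contains a vector independent of $z_{\mathcal I}$, then subtracting a suitable multiple of it from $z_{\mathcal I}$ gives a zero with smaller support.

Conversely, suppose that $z_{\mathcal I}$ spans the kernel, and let $z'$ be a zero with support in $\mathcal I$. From $z^{\mathsf T}Xz'=0$ and $Xz'\ge0$ we get $X_{\mathcal I}z'_{\mathcal I}=0$. Thus $z'$ is a multiple of $z$. □

**Theorem 5.2.** *For $X\in\mathcal S^n$ and an integer $\nu$, the statement "$X$ is copositive and has at most $\nu$ minimal zeros" has a certificate with a randomised check, with the same bounds on size, operations and error probability as in Theorem 4.4.*

*Proof.* Append variables $f,g\in\mathbb R^n$ and $c,\lambda,\mu\in\mathbb R$ to $w$, and add to (2) the equations

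$$(h-s_i)f_i=0,\qquad hf_i=g_i^2\quad(i\in[1{:}n]),\qquad c(h-c)=0,$$

$$f^{\mathsf T}u+\mu^2=0,\qquad h\,\mathbf 1^{\mathsf T}f+\lambda\,\mathbf 1^{\mathsf T}v=(h-c)\,\mathbf 1^{\mathsf T}s. \tag{10}$$

Extend Algorithm 1 by setting the new variables to zero, with the following exceptions when $\mathcal I\ne\emptyset$.

- If $X_{\mathcal I}$ is nonsingular, set $\lambda=1$.
- If $X_{\mathcal I}$ is singular and $u_i\le0$ for some $i\in\mathcal I$, take the first such $i$, and set $f_i=|\mathcal I|$, $g_i=\sqrt{f_i}$ and $\mu=\sqrt{-f_iu_i}$.
- Otherwise set $c=1$.

The last case occurs exactly when the kernel of $X_{\mathcal I}$ is spanned by a positive vector, because a second free variable would give $u_{\mathcal I}$ a zero entry.

Let $P_c$ be the matrix of the certificate belonging to the variable $c$. Run Algorithm 2 on the extended system, and reject also if the sum of the first row of $P_c$ exceeds $\nu$. The first row of $S$ consists of ones, so whenever $P_c=SW'_c$, this sum is the sum of all entries of $W'_c$.

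Suppose that the statement is true. The extended rule gives a solution at every $\mathcal I$, and by Lemma 5.1 it has $c=1$ exactly at the supports of the minimal zeros. The certificate (3) is then always accepted.

Conversely, suppose that some certificate is accepted with probability greater than $11/12$. By Lemma 4.3 there are solutions at all $\mathcal I$ whose values of $c$ sum to at most $\nu$. These values lie in $\{0,1\}$, and $X$ is copositive by Lemma 3.2.

Let $z$ be a minimal zero with support $\mathcal I$, and consider the solution at $\mathcal I$. Its block $u$ covers $\mathcal I$ and satisfies $z^{\mathsf T}Xu=0$. Hence $(Xu)_{\mathcal I}=0$, and so $v=0$. By Lemma 5.1, $u$ is a multiple of $z$, and the multiple is positive since $u$ has a positive entry. Now $f\ge0$ is supported in $\mathcal I$ and $f^{\mathsf T}u=-\mu^2\le0$, which forces $f=0$. The last equation of (10) gives $c=1$. Thus there are at most $\nu$ minimal zeros. Repeating the check reduces the error as before. □

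## 6 Integer Matrices

For integer matrices we may count bits and bit operations. A smaller exponent is then available when the entries are not too long. It follows by combining Theorem 3.1 with two known results.

**Theorem 6.1** ([16, Theorem 3.3]). *The number of satisfying assignments of a Boolean formula with $n$ variables and $\sigma$ connectives has a certificate whose length and randomised checking time are $2^{n/2}(n\sigma)^{O(1)}$. The correct certificate is always accepted, and a false count is accepted with probability at most $1/2$.*

**Theorem 6.2** ([4]). *Determinants of integer matrices of bit length $\ell$ are computed by a logspace-uniform family of Boolean circuits of bounded fan-in, polynomial size and depth $O(\log^2\ell)$.*

**Corollary 6.3.** *Copositivity of an integer matrix $X\in\mathcal S^n$ of total bit length $\ell\ge\max\{n,2\}$ has a certificate whose length and randomised checking time in the bit model are $2^{n/2+O(\log^2\ell)}$. For copositive $X$ this certificate is always accepted. For any other $X$, every certificate is accepted with probability at most $1/2$.*

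*Proof.* For $s=\chi_{\mathcal I}$ let

$$Z(s)=\operatorname{Diag}(s)\,X\operatorname{Diag}(s)+\operatorname{Diag}(\mathbf 1-s).$$

Let $\delta_0(s)=\det Z(s)$, and let $\delta_i(s)$ be the determinant obtained by replacing the $i$th column of $Z(s)$ with $s$. For $\mathcal I\neq\emptyset$ we have $\delta_0=\det X_{\mathcal I}$. If this is nonzero, the vector of Algorithm 1 is given by $u_i=\delta_i/\delta_0$. By Lemma 3.2 and its proof, $X$ fails to be copositive exactly when some $s\in\{0,1\}^n$ satisfies

$$s\ne0,\qquad\delta_0(s)\ne0,\qquad\delta_0(s)\delta_i(s)\le0\quad\text{for all }i\in[1{:}n].$$

By Theorem 6.2 this condition is computed by a circuit of depth $O(\log^2\ell)$, which the checker can build from $X$. Unfolding the circuit gives a formula in the $n$ variables $s_i$, whose size and construction time are $2^{O(\log^2\ell)}$. Apply Theorem 6.1 to the claim that this formula has no satisfying assignment. □

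## 7 Conclusion

With a randomised check in exact real arithmetic with square roots, every real copositive matrix has a certificate whose size and checking cost are $2^{5n/6}$ up to polynomial factors. Both certificates of [7] need order $2^n$ vectors in the worst case. The same method certifies that a list of minimal zeros is complete. For integer matrices of polynomial bit length, Williams's theorem gives $2^{n/2+o(n)}$ in the bit model.

We leave open whether the exponent $1/2$ can be reached for all real matrices, and whether some base below $2$ can be reached with a deterministic check.
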